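\documentclass[10pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\Dir}{\operatorname{Dirichlet}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\title{A Pointwise Proof of R\'enyi Differential Privacy\\ for the Dirichlet Mechanism}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Given a non-negative vector $f(x)$ computed from sensitive data $x$, the Dirichlet mechanism releases one sample from $\Dir(rf(x)+\alpha)$. The main theorem of \citet{Ponnoprat} chooses $r$ and $\alpha$ so that this release is R\'enyi differentially private (RDP). We give a short proof of that theorem, with the same hypotheses and constants. The proof holds the output fixed and applies convexity once to the log-density as a function of its parameter. No divergence is evaluated and no Taylor expansion is taken. The same point of view gives a short proof of the accompanying utility bound, with a better exponent, for all $\alpha\ge 1/2$. This range contains every prior the mechanism uses. We show that the published utility bound can fail for smaller $\alpha$, and we give a corrected bound there.
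\end{abstract}

\section{Introduction}

Many statistical models, from na\"ive Bayes classifiers to Markov chains, are built from probability vectors that are estimated from personal data. A natural way to release such a vector privately is to replace it by a draw from a Dirichlet distribution concentrated near it. The result lies in the simplex without any clipping or projection. As \citet{Ponnoprat} observed, this is the exponential mechanism of \citet{McSherry} with the KL divergence as its loss.

The ratio of two different Dirichlet densities is unbounded in at least one direction, so the mechanism cannot offer pure differential privacy. Ponnoprat's main theorem shows that it does offer R\'enyi differential privacy, with a guarantee expressed through the trigamma function. The proof there first integrates over the output, which produces a combination of log-gamma functions, and then estimates this combination term by term.

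In this work we estimate first and integrate last. Write $P_z$ for the density of $\Dir(z)$. At a fixed output $y$, the function $z\mapsto\log P_z(y)$ becomes a sum of convex functions once a suitable quadratic is added. Convexity at three collinear parameters $v,u,w$ then reads
\[
 P_u(y)^{\lambda}P_v(y)^{1-\lambda}\le e^{(\lambda-1)\varepsilon}P_w(y).
\]
The left side is the integrand that defines the R\'enyi divergence, and $P_w$ has integral one, so the theorem follows.

\subsection{Overview of our results}

\textbf{\S\ref{sec:privacy}\ \ Privacy.} We prove Ponnoprat's RDP guarantee for every order $\lambda\ge1$ (Theorem~\ref{thm:privacy}). We also give a short proof that the equation defining $r$ has a unique root (Lemma~\ref{lem:root}).

\medskip\noindent
\textbf{\S\ref{sec:utility}\ \ Utility.} We bound the tail of $\KL(p\Vert q)$ for a Dirichlet vector $q$ by a second pointwise comparison of densities (Theorem~\ref{thm:utility}). For a small error threshold, the exponent improves from quadratic to linear in the threshold. Proposition~\ref{prop:small} treats priors $\alpha<1/2$, which the mechanism never selects.

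\subsection{Notations}

Vectors have $d\ge2$ coordinates, and adding a scalar to a vector adds it to each coordinate. We write $S^{d-1}$ for the set of probability vectors, and $\KL(p\Vert y)=\sum_{i:p_i>0}p_i\log(p_i/y_i)$ for $p,y\in S^{d-1}$. For $z\in\R^d_{>0}$, the density $P_z$ is given by
\begin{equation}\label{eq:density}
 \log P_z(y)=\log\Gamma\Big(\sum_i z_i\Big)-\sum_i\log\Gamma(z_i)+\sum_i(z_i-1)\log y_i .
\end{equation}
Here and in all integrals, $y$ ranges over the points of $S^{d-1}$ with positive coordinates, and $dy=dy_1\cdots dy_{d-1}$.

\section{Background and related work}

\subsection{Privacy models}

Datasets $x,x'\in\mathcal X^N$ are called \emph{neighbors} when one is obtained from the other by changing one entry.

\begin{definition}[R\'enyi divergence]
For positive densities $P,Q$, set $D_1(P\Vert Q)=\int P\log(P/Q)\,dy$ and
\[
 D_\lambda(P\Vert Q)=\frac1{\lambda-1}\log\int P^\lambda Q^{1-\lambda}\,dy\qquad(\lambda>1).
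\]
\end{definition}

The last integral is $\E_P[(P/Q)^{\lambda-1}]$, so concavity of the logarithm gives $D_1\le D_\lambda$.

\begin{definition}[R\'enyi differential privacy, \citealp{Mironov}]
A mechanism $M$ satisfies $(\lambda,\varepsilon)$-RDP when $D_\lambda(M(x)\Vert M(x'))\le\varepsilon$ for all neighbors $x,x'$.
\end{definition}

\subsection{Polygamma functions}

Let $\psi=(\log\Gamma)'$. We use the classical series \citep[6.4.10]{AS}
\begin{equation}\label{eq:series}
 \psi'(s)=\sum_{k=0}^\infty\frac1{(s+k)^2}\qquad(s>0).
\end{equation}
The privacy proof needs only that $\psi'$ is positive, continuous and decreasing. The utility proof needs the standard bounds
\begin{equation}\label{eq:digamma}
 \psi(s)\le\log s\le\psi(s+\tfrac12)\qquad(s>0).
\end{equation}
To check them, note that $\Gamma(s+1)=s\Gamma(s)$ makes $\log s$ the average of $\psi$ over $[s,s+1]$. This average is at least $\psi(s)$ because $\psi$ is increasing, and at most $\psi(s+\frac12)$ because $\psi$ is concave.

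\subsection{Related work}\label{sec:related}

\citet{Gohari} introduced a Dirichlet mechanism on the simplex and analyzed it under approximate differential privacy. \citet{Benvenuti} extended that version to database queries and computed its expected KL error. The version studied here, together with its calibration and its privacy guarantee, is due to \citet{Ponnoprat}. The auxiliary parameter $w$ and the trigamma constant in our proof both occur in that paper.

\citet{Nielsen} expressed the R\'enyi divergence within an exponential family as a Jensen gap of the log-normalizer. \citet{Geumlek} used this closed form to obtain RDP for posterior sampling, including Dirichlet posteriors, and tuned their mechanisms by a numerical search. More recently, \citet{Zhou} described the divergence between neighboring posteriors through two exponential moments, which they evaluated for categorical data with a Dirichlet prior.

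The closest general result is that of \citet[Appendix~I]{Wang}, who derived RDP for exponential families from smoothness of the log-normalizer on a ball around each attainable parameter. The principle that bounded curvature gives privacy is therefore known. So is the textbook device of expressing a curvature bound as convexity after adding a quadratic. To reach Theorem~\ref{thm:privacy} by the general route, one needs the closed form of the divergence, the passage from smoothness to RDP, and a bound on the Hessian of the Dirichlet log-normalizer. One must also adjust the domain, since the relevant Euclidean ball can leave $\R^d_{>0}$ when the $\ell^2$-sensitivity is much larger than the $\ell^\infty$-sensitivity. Our contribution is to merge these steps into one inequality between densities, whose convexity hypothesis can be read directly from~\eqref{eq:density}.

Our utility proof is a form of the classical change-of-measure argument for tail bounds. It uses the same family of tilted distributions and the same estimates~\eqref{eq:digamma} as Ponnoprat's Chernoff bound.

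\section{Main privacy mechanism}\label{sec:privacy}

\subsection{The Dirichlet mechanism}

Throughout, $f:\mathcal X^N\to\R^d_{\ge0}$ and $\Delta_2,\Delta_\infty>0$ satisfy
\[
 \lVert f(x)-f(x')\rVert_2\le\Delta_2,\qquad
 \lVert f(x)-f(x')\rVert_\infty\le\Delta_\infty
 \qquad\text{for all neighbors }x,x'.
\]

\begin{algorithm}[H]
\caption{The Dirichlet mechanism of \citet{Ponnoprat}}\label{alg:dir}
\textbf{Input:} $x$, $f$, $\Delta_2$, $\Delta_\infty$.\qquad
\textbf{Parameters:} $\lambda\ge1$, $\varepsilon>0$.
\begin{enumerate}
\item Solve $\frac12\lambda r^2\Delta_2^2\,\psi'\big(1+3(\lambda-1)r\Delta_\infty\big)=\varepsilon$ for $r>0$.
\item Set $\alpha=1+4(\lambda-1)r\Delta_\infty$.
\item Release one sample from $\Dir(rf(x)+\alpha)$.
\end{enumerate}
\end{algorithm}

The first step is well defined by the next lemma, applied with $a=3(\lambda-1)\Delta_\infty$.

\begin{lemma}[{\citealp[Lemma~2]{Ponnoprat}}]\label{lem:root}
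For each $a\ge0$, the map $r\mapsto r^2\psi'(1+ar)$ is an increasing bijection of $(0,\infty)$ onto itself.
\end{lemma}

Appendix~\ref{app:root} reads this off from the series~\eqref{eq:series}.

\subsection{Privacy guarantee}

\begin{theorem}[{\citealp[Theorem~1]{Ponnoprat}}]\label{thm:privacy}
Let $\lambda\ge1$, $r>0$ and $\alpha>(\lambda-1)r\Delta_\infty$. For all neighbors $x,x'$,
\begin{equation}\label{eq:main}
 D_\lambda\big(P_{rf(x)+\alpha}\,\Vert\,P_{rf(x')+\alpha}\big)
 \le\tfrac12\lambda r^2\Delta_2^2\,\psi'\big(\alpha-(\lambda-1)r\Delta_\infty\big).
\end{equation}
In particular, Algorithm~\ref{alg:dir} satisfies $(\lambda,\varepsilon)$-RDP for every $\lambda\ge1$ and $\varepsilon>0$.
\end{theorem}

The complete proof is in Appendix~\ref{app:privacy}.

\paragraph{Remark 1.} The original proof evaluates the divergence in beta functions and splits it into $2(d+1)$ log-gamma differences. It expands each difference to second order, locates the remainder points by cases on the sign of $f_i(x)-f_i(x')$, and treats the terms involving the total mass separately. It then repeats the analysis for $\lambda=1$, starting from the formula for the KL divergence between Dirichlet distributions. Here one use of convexity replaces the first computation, and a limit replaces the second.

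\paragraph{Remark 2.} Inequality~\eqref{eq:main} also contains the two variants noted by Ponnoprat. For any $g(r)\ge0$, the prior $\alpha=1+g(r)+(\lambda-1)r\Delta_\infty$ gives the factor $\psi'(1+g(r))$. If every coordinate of $f$ is at least $b$, then applying~\eqref{eq:main} to $f-b$ and $\alpha+rb$ raises the argument of $\psi'$ by $rb$.

\section{Utility}\label{sec:utility}

Suppose that $N_f\coloneqq\sum_if_i(x)>0$. The mechanism samples from $\Dir(\beta p+\alpha)$, where $p=f(x)/N_f$ is the vector to be approximated, $\beta=rN_f$, and $\alpha\ge1$. Its error obeys the following bound.

\begin{theorem}\label{thm:utility}
Let $p\in S^{d-1}$, $\alpha\ge\frac12$, $\eta>0$ and $\beta\ge d\alpha/(e^{\eta/2}-1)$. If $q\sim\Dir(\beta p+\alpha)$, then
\begin{equation}\label{eq:utility}
 \Pr[\KL(p\Vert q)>\eta]\le e^{-\beta\eta/12}
 \le\exp\Big(-\frac{\beta\eta^2}{2(2+\eta)(4+3\eta)}\Big).
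\end{equation}
\end{theorem}

We prove this in Appendix~\ref{app:utility}. The rightmost expression is the bound of \citet[Theorem~2]{Ponnoprat}, whose derivation uses the Lambert $W$ function and a published lower bound for it. Neither is needed here.

It follows that, for $\gamma\in(0,1)$, Algorithm~\ref{alg:dir} has KL error at most $\eta$ with probability at least $1-\gamma$ as soon as
\[
 N_f\ge\frac1r\max\Big\{\frac{12\log(1/\gamma)}{\eta},\ \frac{d\alpha}{e^{\eta/2}-1}\Big\}.
\]
As $\eta\to0$, this sufficient sample size grows like $1/\eta$, compared with $1/\eta^2$ from the earlier bound.

Ponnoprat states the utility bound for all $\alpha>0$, although the proof discards a term $(\alpha-\frac12)/p_i$ as non-negative. Some restriction on $\alpha$ is necessary.

\begin{proposition}\label{prop:small}
Keep the hypotheses of Theorem~\ref{thm:utility}, but let $0<\alpha<\frac12$. Then
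\[
 \Pr[\KL(p\Vert q)>\eta]\le\exp\Big(-\frac{\beta\eta}{12}+\frac{d(1-2\alpha)}3\Big).
\]
For some such parameters, the probability exceeds the rightmost expression in~\eqref{eq:utility}.
\end{proposition}

The proof is in Appendix~\ref{app:small}. Since Algorithm~\ref{alg:dir} always has $\alpha\ge1$, the counterexample does not affect its guarantees.

\section{Conclusion}

Both guarantees for the Dirichlet mechanism follow from viewing the log-density as a function of its parameter. Convexity after adding a quadratic gives privacy, and a bound on one directional derivative gives utility. In each case the integrand is dominated by a constant multiple of another Dirichlet density, so the only integral we need is $\int P_z\,dy=1$.

\appendix

\section{Proof of Lemma~\ref{lem:root}}\label{app:root}

By~\eqref{eq:series}, $r^2\psi'(1+ar)=\sum_{k\ge1}(a+k/r)^{-2}$, and each term is strictly increasing in $r$. The function is continuous, and it lies between $\int_1^\infty(a+t/r)^{-2}\,dt=r^2/(1+ar)$ and $r^2\psi'(1)$. Hence it tends to $0$ as $r\to0$ and to $\infty$ as $r\to\infty$. \qed

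\section{Proof of Theorem~\ref{thm:privacy}}\label{app:privacy}

It suffices to prove~\eqref{eq:main} for $\lambda>1$: since $D_1\le D_\lambda$, the case $\lambda=1$ follows by letting $\lambda\downarrow1$ with $r$ and $\alpha$ fixed. Put $m=\alpha-(\lambda-1)r\Delta_\infty>0$ and $c=\psi'(m)$. Because $f\ge0$ and $\lVert f(x)-f(x')\rVert_\infty\le\Delta_\infty$, the three points
\[
 u=rf(x)+\alpha,\qquad v=rf(x')+\alpha,\qquad w=u+(\lambda-1)(u-v)
\]
lie in $[m,\infty)^d$. Fix an output $y$. By~\eqref{eq:density},
\begin{align*}
 F(z)&\coloneqq\log P_z(y)+\frac c2\lVert z-u\rVert_2^2\\
 &=\log\Gamma\Big(\sum_iz_i\Big)+\sum_i\Big[\frac c2(z_i-u_i)^2-\log\Gamma(z_i)+(z_i-1)\log y_i\Big].
\end{align*}
Every term is convex on $[m,\infty)^d$: the first because $\psi'>0$, and the $i$-th bracket because its second derivative is $\psi'(m)-\psi'(z_i)\ge0$. As $\lambda u=w+(\lambda-1)v$, convexity gives $\lambda F(u)\le F(w)+(\lambda-1)F(v)$. Exponentiating and using $(\lambda-1)^2+(\lambda-1)=\lambda(\lambda-1)$, we obtain
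\[
 P_u(y)^\lambda P_v(y)^{1-\lambda}\le\exp\Big(\frac c2\,\lambda(\lambda-1)\lVert u-v\rVert_2^2\Big)\,P_w(y).
\]
Integrating over $y$ gives $D_\lambda(P_u\Vert P_v)\le\frac12c\lambda\lVert u-v\rVert_2^2\le\frac12c\lambda r^2\Delta_2^2$, which is~\eqref{eq:main}. In Algorithm~\ref{alg:dir} we have $m=1+3(\lambda-1)r\Delta_\infty$, so this bound equals $\varepsilon$. \qed

\section{Proof of the utility bound}\label{app:utility}

Fix $y$ with $\KL(p\Vert y)>\eta$. For $b>0$, equations~\eqref{eq:density} and~\eqref{eq:digamma}, together with $\alpha\ge\frac12$, give
\begin{equation}\label{eq:slope}
\begin{split}
 \frac{\partial}{\partial b}\log P_{bp+\alpha}(y)
 &=\psi(b+d\alpha)+\sum_{i:p_i>0}p_i\big(\log y_i-\psi(bp_i+\alpha)\big)\\
 &\le\log(b+d\alpha)+\sum_{i:p_i>0}p_i\log\frac{y_i}{bp_i}
 =\log\Big(1+\frac{d\alpha}b\Big)-\KL(p\Vert y).
\end{split}
\end{equation}
If $b\ge\frac34\beta$, the hypothesis on $\beta$ and Bernoulli's inequality yield
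\[
 1+\frac{d\alpha}{b}\le1+\frac43\big(e^{\eta/2}-1\big)\le e^{2\eta/3}.
\]
The derivative in~\eqref{eq:slope} is therefore at most $-\eta/3$ on $[\frac34\beta,\beta]$, so
\[
 P_{\beta p+\alpha}(y)\le e^{-\beta\eta/12}\,P_{\frac34\beta p+\alpha}(y).
\]
Integrating over all such $y$ proves the first inequality in~\eqref{eq:utility}. The second holds because $2(2+\eta)(4+3\eta)\ge20\eta$. \qed

\section{Proof of Proposition~\ref{prop:small}}\label{app:small}

\paragraph{The bound.} For $s>0$, \eqref{eq:digamma} gives $\psi(s)=\psi(s+1)-1/s\ge\log s-1/s$. By concavity of $\psi$,
\[
 \psi(s+\alpha)\ge(1-2\alpha)\psi(s)+2\alpha\,\psi(s+\tfrac12)\ge\log s-\frac{1-2\alpha}s .
\]
Taking $s=bp_i$ shows that~\eqref{eq:slope} remains valid after adding $d(1-2\alpha)/b$ to its right side. The integral of this term over $[\frac34\beta,\beta]$ is at most $d(1-2\alpha)/3$, and the rest of Appendix~\ref{app:utility} is unchanged.

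\paragraph{The counterexample.} Take $d=20$, $p$ uniform, $\alpha=1/d$, $\beta=1$ and $\eta=2$. The hypothesis on $\beta$ reads $1\ge1/(e-1)$, which is true, and the rightmost expression in~\eqref{eq:utility} is $e^{-1/20}<0.96$. All parameters of $q$ equal $2/d$, so
\[
 \E\,e^{-\KL(p\Vert q)}=d\,\E\prod_iq_i^{1/d}
 =d\,\frac{\Gamma(2)}{\Gamma(3)}\Big(\frac{\Gamma(3/d)}{\Gamma(2/d)}\Big)^d
 =\frac d2\Big(\frac23\Big)^d\Big(\frac{\Gamma(1+3/d)}{\Gamma(1+2/d)}\Big)^d .
\]
By the mean value theorem and~\eqref{eq:digamma}, the last factor is at most $e^{\psi(1+3/d)}\le1+3/d$. Markov's inequality now gives
\[
 \Pr[\KL(p\Vert q)\le2]\le e^2\cdot\frac{23}2\Big(\frac23\Big)^{20}<0.03 .
\]
Thus $\Pr[\KL(p\Vert q)>2]>0.97>e^{-1/20}$. \qed

\end{document}
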